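\documentclass[twoside,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{fullpage}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Lk}{\mathcal{L}_k}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The Approximation Threshold of the All-Pairs Vitality-Maximization (VIMAX) Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{all-pairs vitality maximization problem (VIMAX)} asks which vertices to delete from a network in order to force as much flow as possible through a key vertex. Paul and Martonosi showed that it is NP-hard. We determine how well it can be approximated. Unless $\mathrm{P}=\mathrm{NP}$, the best ratio attainable in polynomial time on graphs with $n$ vertices is $(1-o(1))n^2$ for directed graphs, $(\frac12-o(1))n^2$ for undirected graphs, and $(\frac14-o(1))n^2$ for acyclic directed graphs. Each of these ratios is attained by deleting nothing. Any constant multiple of $n$ can be subtracted from the ratio, but subtracting $n^{1+\varepsilon}$ is NP-hard. We also study unit capacities. There, VIMAX is NP-hard to approximate within $n^{2-\varepsilon}$ on acyclic graphs and within $n^{1-\varepsilon}$ on undirected graphs. If the number of deletions is limited, all three sharp thresholds hold for unit capacities, and beating them is W[1]-hard with respect to that limit.
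\end{abstract}

\section{Introduction}

Models of network disruption describe an attacker who deletes part of a network in order to change how flow moves through the rest. In network interdiction, the attacker wants little flow to survive \citep{Wood}. In network diversion, the attacker wants all surviving flow to cross a chosen edge \citep{Curet,Cullenbine}. A third objective, motivated by the search for hidden leaders of covert organizations, is to make a large amount of flow depend on one vertex \citep{Martonosi,PM}.

This dependence is measured by \textit{vitality}. The all-pairs vitality of a key vertex $k$ is the loss in maximum flow caused by deleting $k$, added over all pairs of other vertices. The \textit{all-pairs vitality maximization problem (VIMAX)} of Paul and Martonosi \citep{PM} asks for a set of vertices whose deletion makes this quantity largest. Their main theorem states that VIMAX is NP-hard. It leaves room for good approximation algorithms, and their simulated annealing heuristic performs well in experiments.

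We show that, in the worst case, efficient algorithms can do almost no better than leaving the graph alone. In a directed graph with $n$ vertices, deleting vertices can multiply the vitality of $k$ by at most $(n-1)(n-2)$. Our main result is that it is NP-hard to distinguish graphs in which a factor of $(1-o(1))n^2$ can be gained from graphs in which nothing can be gained. We prove matching pairs of bounds for undirected graphs and for acyclic graphs as well. Table~\ref{table:results} summarizes the results.

\begin{table}[ht]
\begin{center}
{\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|c|}
\hline
 & General capacities, & Unit capacities, & Unit capacities, \\
Graph type & with or without a budget & with a budget & without a budget \\ \hline
Directed & $(1-o(1))\,n^2$ & $(1-o(1))\,n^2$ & $n^{2-o(1)}$ \\
Undirected & $(\frac12-o(1))\,n^2$ & $(\frac12-o(1))\,n^2$ & between $n^{1-o(1)}$ and $n^2/2$ \\
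Acyclic & $(\frac14-o(1))\,n^2$ & $(\frac14-o(1))\,n^2$ & $n^{2-o(1)}$ \\ \hline
\end{tabular}}
\caption{Best polynomial-time approximation ratio for VIMAX, assuming $\mathrm{P}\neq\mathrm{NP}$. A budget is an upper limit on the number of deleted vertices.}
\label{table:results}
\end{center}
\end{table}

Section~\ref{sec:lit} reviews earlier work and identifies the ideas we borrow. Section~\ref{sec:framework} defines the problem and states the matching upper and lower bounds. Section~\ref{sec:unit} treats unit capacities. Section~\ref{sec:structure} proves the property of minimum cuts on which all of our reductions rely. Section~\ref{sec:conc} concludes with open problems. The theorems are proved in the appendices.

\section{Literature review}
\label{sec:lit}

We begin with what is known about vitality and its maximization. We then describe the hardness results for related flow problems that inform our reductions.

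\subsection{Vitality and Its Maximization}

All-pairs vitality is the flow centrality of Freeman \textit{et al.} \citep{FBW}, and it belongs to the family of vitality indices surveyed by Kosch\"utzki \textit{et al.} \citep{Kos}. Ausiello \textit{et al.} \citep{Ausiello} and Balzotti and Franciosa \citep{Balzotti} give fast algorithms for evaluating vitalities with respect to one source and one sink in a fixed graph.

Martonosi \textit{et al.} pose the maximization problem for undirected graphs with unit capacities, under the name load maximization \citep{Martonosi}. Ovadia proves that this case is NP-hard \citep{Ovadia}. Paul and Martonosi define VIMAX for directed graphs with general capacities, formulate it as a mixed integer program, and extend Ovadia's argument to this setting with a reduction from 3SAT \citep{PM}. These two NP-hardness theorems are the closest earlier results. We know of no earlier approximation guarantee, inapproximability bound or parameterized hardness result for VIMAX.

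The reduction in \citep{PM} attaches many leaves to two vertices so that one source-sink pair dominates the objective. We borrow this padding idea. It does not by itself produce a quadratic gap, because the padding vertices can also earn vitality when paired with vertices close to $k$. Our main task is to rule out such pairs for every removal subset.

\subsection{Hardness of Interdiction and Network Design}

Wood shows that maximum flow interdiction is NP-hard by a reduction from the clique problem, in which removing the vertices of a clique blocks as many parallel routes as possible \citep{Wood}. Chestnut and Zenklusen study the approximability of the same problem \citep{CZ}. We adapt Wood's idea in our result on budgets.

Fixed-cost flow problems ask for a cheapest subnetwork that carries a required flow. Even \textit{et al.} \citep{EKS} and Chakrabarty \textit{et al.} \citep{CCKK} prove hardness of approximation for such problems by encoding label cover in a layered network. Our result on acyclic graphs with unit capacities uses a network of this kind, with the usual random decoding of labels. VIMAX has no costs, so we have to simulate them with edges that let flow bypass the key vertex.

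\section{Approximation framework}
\label{sec:framework}

We first fix notation. We then bound the gain that subset removal can produce, and show that this bound is essentially the best approximation ratio.

\subsection{Definitions}

Let $G=(V,E)$ be a graph with $n$ vertices and a key vertex $k$. Graphs have no loops or parallel edges. Each edge $(i,j)$ has a positive integer capacity $u_{ij}$, and $u_{ij}=0$ if there is no such edge. An undirected edge can be used in either direction, and \textit{acyclic} always means directed and acyclic. For disjoint vertex sets $X$ and $Y$, let $u(X,Y)=\sum_{i\in X,\,j\in Y}u_{ij}$.

Let $z_{xy}(G)$ denote the value of a maximum $x$-$y$ flow. Following \citep{PM}, the vitality of $k$ for the pair $(x,y)$ and the \textit{all-pairs vitality} of $k$ are
\[
\Lk^{x,y}(G)=z_{xy}(G)-z_{xy}(G\setminus\{k\}),
\qquad
\Lk(G)=\sum_{\substack{x,y\in V\setminus\{k\}\\ x\neq y}}\Lk^{x,y}(G).
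\]
The sum is over ordered pairs, and every term is nonnegative. VIMAX asks for a removal subset attaining
\[
\OPT=\max_{S\subseteq V\setminus\{k\}}\Lk(G\setminus S).
\]
In VIMAX \textit{with a budget}, the input also contains an integer $m$, and the maximum is restricted to $|S|\le m$. This is the version solved by the mixed integer program of \citep{PM}. There is no budget unless we say so. The \textit{vitality effect} of $S$ is $\Lk(G\setminus S)-\Lk(G)$. An algorithm has \textit{approximation ratio} $r$ if it always returns a feasible $S$ with $\Lk(G\setminus S)\ge \OPT/r$.

We consider three graph types and associate a function $\rho$ with each:
\begin{equation}\label{eqn:rho}
\rho(n)=
\begin{cases}
(n-1)(n-2) & \text{for directed graphs,}\\
(n-1)(n-2)/2 & \text{for undirected graphs,}\\
(n-1)^2/4 & \text{for acyclic graphs.}
\end{cases}
\end{equation}

\subsection{Bounding the Gain from Subset Removal}

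The pairs of neighbors of $k$ already earn at least as much vitality in $G$ as any one pair can earn in any subgraph. This gives the following bound.

\begin{theorem}\label{thm:upper}
For each graph type and every $S\subseteq V\setminus\{k\}$,
\[
\Lk(G\setminus S)\le\rho(n-|S|)\,\Lk(G).
\]
Consequently, for each fixed integer $j\ge1$, VIMAX with or without a budget has a polynomial-time algorithm with approximation ratio $\rho(n-j)$ on graphs with $n\ge j+3$. For $j=1$, the algorithm returns the empty set.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{A Matching Lower Bound}

Our main theorem shows that the constant $j$ cannot be replaced by any positive power of $n$.

\begin{theorem}\label{thm:main}
Fix $0<\varepsilon<1$ and one of the three graph types. Given a VIMAX instance of that type with $\Lk(G)>0$, it is NP-hard to distinguish between the following cases:
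\begin{itemize}
\item[(i)] $\OPT>\rho(n-n^{\varepsilon})\,\Lk(G)$;
\item[(ii)] $\OPT=\Lk(G)$.
\end{itemize}
This holds even when $k$ has only two incident edges and all capacities are at most $n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The reduction is from set cover. The key vertex lies on a path $a$--$k$--$b$, and a wide edge joins $a$ directly to $b$. Flow depends on $k$ only if this edge overflows. Each set left in the graph brings flow from its elements to $a$, but it also lets one unit escape to $b$. Overflow therefore requires a small cover. A mirror image of the construction controls the other side of $k$. A pair that uses both sides pays for its cover twice, which is why we start from a version of set cover with a gap of two.

\begin{corollary}\label{cor:threshold}
For each graph type and every constant $C$, the ratio $\rho(n)-Cn$ is attainable in polynomial time for all large $n$. For every $0<\varepsilon<1$, attaining the ratio $\rho(n)-n^{1+\varepsilon}$ for all large $n$ is NP-hard. It is also NP-hard to approximate the maximum vitality effect within any factor.
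\end{corollary}
\begin{proof}
For fixed $j$ we have $\rho(n)-\rho(n-j)\ge jn/2-O(1)$, so the first claim follows from Theorem~\ref{thm:upper}. For large $n$ we have $\rho(n)-n^{1+\varepsilon}\le\rho(n-n^{\varepsilon/2})$. Apply Theorem~\ref{thm:main} with $\varepsilon/2$. An algorithm of the second or third kind returns a subset with positive vitality effect in case (i), and no such subset exists in case (ii). The vitality effect of a given subset can be computed in polynomial time, so the algorithm distinguishes the cases.
\end{proof}

\section{Unit Capacity Networks}
\label{sec:unit}

The proof of Theorem~\ref{thm:main} uses edges of large capacity. We cannot replace them by parallel paths of unit edges, because a removal subset could delete the interior vertices of those paths. Unit capacities therefore need separate reductions.

\subsection{Unrestricted Removal Subsets}

For directed graphs, the exponent two remains optimal.

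\begin{theorem}\label{thm:unitdag}
For every $0<\varepsilon<1$, it is NP-hard to approximate VIMAX within $n^{2-\varepsilon}$ on acyclic graphs with unit capacities.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:unitdag}.
\end{proof}

For undirected graphs, which is the setting of \citep{Martonosi,Ovadia}, we obtain a nearly linear lower bound. This is the one case in which our upper and lower bounds have different exponents.

\begin{theorem}\label{thm:unitund}
For every $0<\varepsilon<1$, it is NP-hard to approximate VIMAX within $n^{1-\varepsilon}$ on undirected graphs with unit capacities.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:unitund}.
\end{proof}

\subsection{Removal Subsets of Bounded Size}

With a budget $m$, exhaustive search solves VIMAX by evaluating $O(n^m)$ subsets. One might hope to approximate it in time $f(m)\,n^{O(1)}$ for some computable function $f$. Unless $\mathrm{FPT}=\mathrm{W[1]}$, such algorithms face the same threshold, even with unit capacities.

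\begin{theorem}\label{thm:budget}
Fix $0<\varepsilon<1$ and one of the three graph types. For VIMAX with a budget $m$ and unit capacities, distinguishing between cases (i) and (ii) of Theorem~\ref{thm:main} is NP-hard, and it is W[1]-hard with parameter $m$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:budget}.
\end{proof}

\section{Structural Properties of a Key Vertex of Degree Two}
\label{sec:structure}

In all of our reductions, the only edges at $k$ are two unit edges $(a,k)$ and $(k,b)$ with $a\neq b$. They are undirected when $G$ is. We assume this throughout the section.

Let $H=G\setminus S$ and $H_0=H\setminus\{k\}$. An $x$-$y$ \textit{cut} of $H_0$ is a set $A\subseteq V(H_0)$ that contains $x$ and not $y$. Its capacity is $c(A)=u(A,V(H_0)\setminus A)$. We call the pair $(x,y)$ \textit{critical} in $H$ if $\Lk^{x,y}(H)=1$ and some minimum $x$-$y$ cut $A$ of $H_0$ has $a\in A$ and $b\in B$, where $B=V(H_0)\setminus A$. We call $A$ a \textit{witness} for the pair.

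\begin{lemma}\label{lem:cut}
The following hold for every removal subset $S$.
\begin{itemize}
\item[(a)] Every pair has vitality $0$ or $1$ in $H$. If $\Lk^{x,y}(H)=1$, then $(x,y)$ is critical, or $G$ is undirected and $(y,x)$ is critical.
\item[(b)] Let $(x,y)$ be critical with witness $A$. Every $x$-$y$ cut of $H_0$ that contains both or neither of $a$ and $b$ has capacity greater than $c(A)$. In particular, if $x\ne a$, then
\begin{align}
c(\{x\})&>c(A), \label{eqn:degree}\\
u(A\setminus Y,Y)&>u(Y,B)\qquad\text{whenever } a\in Y\subseteq A\setminus\{x\}. \label{eqn:surplus}
\end{align}
\item[(c)] If $(x,y)$ is critical in $H$, then $(y,x)$ is critical in the graph obtained from $H$ by reversing all edges and exchanging the roles of $a$ and $b$.
\end{itemize}
\end{lemma}
\begin{proof}
At most one unit of flow passes through $k$, and capacities are integers, so each vitality is $0$ or $1$. Say that a cut $A'$ of $H_0$ is \textit{separating} if $a\in A'$ and $b\in V(H_0)\setminus A'$, or if $G$ is undirected and the same holds with $a$ and $b$ exchanged. If $A'$ is not separating, we can place $k$ on one side of it without adding to its capacity. Hence an $x$-$y$ cut that is not separating has $c(A')\ge z_{xy}(H)$.

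If $\Lk^{x,y}(H)=1$, it follows that such a cut is not minimum in $H_0$. This proves (a), where in the undirected case we may have to complement the cut and exchange $x$ and $y$. It also proves the first claim of (b). We obtain (\ref{eqn:degree}) from the cut $\{x\}$, and (\ref{eqn:surplus}) from the cut $A\setminus Y$, since
\[
c(A\setminus Y)-c(A)=u(A\setminus Y,Y)-u(Y,B).
\]
For (c), the set $B$ is a witness in the reversed graph.
\end{proof}

Let $\Phi=1$ if $G$ is directed or acyclic, and $\Phi=2$ if $G$ is undirected. The pair $(a,b)$ has vitality $1$ in $G$, and so does $(b,a)$ in the undirected case. Together with part (a), this gives
\begin{equation}\label{eqn:baseline}
\Lk(G)\ge\Phi,\qquad\text{and}\qquad \Lk(H)\le\Phi\ \text{ if no pair other than $(a,b)$ is critical in $H$.}
\end{equation}

\section{Future Work and Conclusions}
\label{sec:conc}

We have determined the best polynomial-time approximation ratio for VIMAX on directed, undirected and acyclic graphs, including its leading constant and the exponent of its second-order term. Good performance of heuristics, such as that observed in \citep{PM}, must therefore come from the structure of the instances. Several questions remain.

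\begin{itemize}
\item Undirected graphs with unit capacities: Without a budget, our bounds are $n^{1-\varepsilon}$ and $n^2/2$. We do not know the correct exponent.
\item Directed graphs with unit capacities: Without a budget, Theorem~\ref{thm:unitdag} settles the exponent but does not exclude a ratio of $o(n^2)$.
\item Restricted structure: Our reductions do not preserve planarity or bounded treewidth. Better guarantees may be possible for such graphs, and in particular for the grid networks tested in \citep{PM}.
\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

We must show that $\Lk(G\setminus S)\le\rho(n-|S|)\Lk(G)$ for every $S$, and derive the ratio $\rho(n-j)$. Here $k$ may have any degree.

\begin{proof}
Define
\[
\Psi=\sum_{\substack{a,b\in V\setminus\{k\}\\ a\neq b}}\min\{u_{ak},u_{kb}\}.
\]
To any $a$-$b$ flow in $G\setminus\{k\}$ we can add $\min\{u_{ak},u_{kb}\}$ units along $a$--$k$--$b$. Therefore $\Lk(G)\ge\Psi$.

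Let $H=G\setminus S$ and $n'=n-|S|$. For a pair $(x,y)$ in $H$, decompose a maximum $x$-$y$ flow into simple paths. Discarding the paths through $k$ leaves a flow in $H\setminus\{k\}$, so $\Lk^{x,y}(H)$ is at most the total value of those paths. The paths that contain $a$--$k$--$b$ carry at most $\min\{u_{ak},u_{kb}\}$ in total, so $\Lk^{x,y}(H)\le\Psi$. In an undirected graph, the paths containing $a$--$k$--$b$ and those containing $b$--$k$--$a$ share this allowance, so $\Lk^{x,y}(H)\le\Psi/2$.

There are $(n'-1)(n'-2)$ ordered pairs. In an acyclic graph, a pair can have positive vitality only if $x$ precedes $k$ and $y$ follows $k$ in a fixed topological order, and there are at most $(n'-1)^2/4$ such pairs. In all three cases, $\Lk(H)\le\rho(n')\Psi\le\rho(n')\Lk(G)$.

The algorithm evaluates every feasible subset with fewer than $j$ vertices and returns the best one. If some optimal subset has fewer than $j$ vertices, the result is optimal. Otherwise $\OPT\le\rho(n-j)\Lk(G)$, because $\rho$ is nondecreasing on the positive integers. The empty set is among the subsets evaluated, and $\rho(n-j)\ge1$ when $n\ge j+3$, so the ratio is at most $\rho(n-j)$.
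\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

We must show that it is NP-hard to distinguish $\OPT>\rho(n-n^\varepsilon)\Lk(G)$ from $\OPT=\Lk(G)$. We reduce from set cover. An instance consists of a universe $\Omega$ of $q$ elements, a family $\mathcal C$ of nonempty subsets whose union is $\Omega$, and a positive integer $h$. Let $\tau$ be the smallest number of sets that cover $\Omega$. For every constant $\gamma\geq 1$, it is NP-hard to distinguish $\tau\le h$ from $\tau>\gamma h$ \citep{BGLR,LY}. We use $\gamma=2$.

\begin{proof}
\textit{Preparing the instance.} We add every singleton to $\mathcal C$, which does not change $\tau$. We may assume $q>2h$, since otherwise $\tau\le2h$ and the answer is known. We then take $2q+|\mathcal C|+2$ disjoint copies of the instance and multiply $h$ by the same number. This preserves both cases. From now on, the notation refers to the enlarged instance, and we set
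\[
U=q-2h-1.
\]
The number $U+1$ is at least the number of copies. Hence
\begin{equation}\label{eqn:small}
2|C|+1\le U \text{ for all } C\in\mathcal C,\qquad\text{and each element lies in at most $U-1$ sets.}
\end{equation}

\medskip\noindent\textit{The core.} The core has vertices $s,a,k,b,t$, two vertices $e,e'$ for each $e\in\Omega$, and two vertices $C,C'$ for each $C\in\mathcal C$. It has unit edges $(a,k)$ and $(k,b)$, an edge $(a,b)$ of capacity $U$, and the following edges.
\begin{center}
\begin{tabular}{|c|c|c|l|}
\hline
Edge & Mirror edge & Capacity & Present for \\ \hline
$(s,e)$ & $(e',t)$ & $1$ & $e\in\Omega$ \\
$(e,C)$ & $(C',e')$ & $1$ & $e\in C\in\mathcal C$ \\
$(C,a)$ & $(b,C')$ & $|C|$ & $C\in\mathcal C$ \\
$(C,b)$ & $(a,C')$ & $1$ & $C\in\mathcal C$ \\ \hline
\end{tabular}
\end{center}
The core is acyclic. For the undirected type, we ignore the directions.

\medskip\noindent\textit{The padding.} Let $n_0$ be the number of core vertices, and let $M=2n_0^{\lceil1/\varepsilon\rceil}$. We obtain $G$ by adding vertices $p_1,\dots,p_M$ and the following edges of capacity $q$.
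\begin{itemize}
\item Directed type: $(p_i,s)$ and $(t,p_i)$ for all $i$.
\item Acyclic type: $(p_i,s)$ for $i\le M/2$, and $(t,p_i)$ for $i>M/2$.
\item Undirected type: the path $s$--$p_1$--$\cdots$--$p_M$--$t$.
\end{itemize}
The graph has $n=M+n_0$ vertices and capacities at most $q\le n$, and it can be built in polynomial time. Since $n^\varepsilon\ge n_0$, we have $n-n^\varepsilon\le M$, and so
\begin{equation}\label{eqn:size}
\rho(M+1)>\rho(n-n^\varepsilon).
\end{equation}
Let $\sigma$ be the map that fixes $k$ and exchanges $s$ with $t$, $a$ with $b$, $e$ with $e'$, $C$ with $C'$, and $p_i$ with $p_{M+1-i}$. It is a capacity-preserving isomorphism from $G$ to the reverse of $G$.

\medskip\noindent\textit{Claim 1. If $\tau\le h$, then $\OPT\ge\rho(M+1)\,\Phi$.}

Let $\mathcal K$ be a minimum cover, and let $S=\{C,C':C\notin\mathcal K\}$. Put $f=U+2\tau+1$, so that $\tau\le f\le q$. In the core without $S$ and $k$, the cut $\{s,a\}\cup\Omega\cup\mathcal K$ is crossed only by the edge $(a,b)$ and by the edges $(C,b)$ and $(a,C')$ with $C\in\mathcal K$. Its capacity is $U+2\tau=f-1$.

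When $k$ is present, the core without $S$ carries an $s$-$t$ flow of value $f$, which we now describe. By minimality, each $C\in\mathcal K$ has an element that lies in no other set of $\mathcal K$. Choose $f$ elements of $\Omega$ that include one such element for each $C\in\mathcal K$. Assign each chosen element to a set of $\mathcal K$ that contains it. The number $n_C$ of elements assigned to $C$ satisfies $1\le n_C\le|C|$.

Send one unit along $s$--$e$--$C$ whenever $e$ is assigned to $C$. For each $C\in\mathcal K$, send one unit on $(C,b)$ and $n_C-1$ units on $(C,a)$. Give each mirror edge the same flow as its original. Finally, saturate $(a,b)$, $(a,k)$ and $(k,b)$. Vertex $a$ receives $f-\tau=U+\tau+1$ units. It sends $U$ to $b$, one to $k$, and $\tau$ to the vertices $C'$. Flow is therefore conserved at $a$, and by symmetry at $b$. Thus $(s,t)$ has vitality $1$ in the core without $S$.

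With or without $k$, the maximum $s$-$t$ flow value $z$ in the core without $S$ is at most $q$. In the directed type, every simple path from $p_i$ to $p_j$ consists of $(p_i,s)$, an $s$-$t$ path in the core, and $(t,p_j)$. The maximum $p_i$-$p_j$ flow is therefore $z$. The same holds in the acyclic type when $i\le M/2<j$. In the undirected type, flow can also use the part of the padding path between $p_i$ and $p_j$, and the maximum is $q+z$. Each of these pairs thus has vitality $1$ in $G\setminus S$. There are $M(M-1)$ of them in the directed and undirected types, and $M^2/4$ in the acyclic type. In each case the number is $\rho(M+1)\Phi$, which proves Claim~1.

\medskip\noindent\textit{Claim 2. If $\tau>2h$ or $S=\emptyset$, then no pair other than $(a,b)$ is critical in $G\setminus S$.}

Let $(x,y)$ be critical with witness $A$, and suppose that $x\ne a$. The edge $(a,b)$ gives $c(A)\ge U$. By (\ref{eqn:small}), the edges at any of the vertices $e,e',C,C'$ have total capacity at most $U$. Inequality (\ref{eqn:degree}) then shows that $x$ is $s$, $t$ or a padding vertex.

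Let $\mathcal K_1=\{C\in\mathcal C:C\in A\}$ and $\mathcal K_2=\{C\in\mathcal C:C'\in A\}$. Let $\Omega_1$ consist of the elements $e$ that are covered by $\mathcal K_1$ and satisfy $e\in A$. Let $\Omega_2$ consist of the elements $e$ that are covered by $\mathcal K_2$ and satisfy $e'\in A$. Define
\[
Y=\{a\}\cup\mathcal K_1\cup\Omega_1\cup\{C':C\in\mathcal K_2\}\cup\{e':e\in\Omega_2\}.
\]
Then $a\in Y\subseteq A\setminus\{x\}$. Let $\delta=1$ in the undirected type and $\delta=0$ otherwise.

Because $b\notin A$, every vertex of $A$ adjacent to $a$ or to a set vertex of $Y$ belongs to $Y$. Every set vertex of $A$ also belongs to $Y$. Hence the only possible edges from $A\setminus Y$ into $Y$ are the edges $(s,e)$ with $e\in\Omega_1$ and, in the undirected type, the edges $(t,e')$ with $e\in\Omega_2$. This gives
\begin{equation}\label{eqn:in}
u(A\setminus Y,Y)\le|\Omega_1|+\delta|\Omega_2|.
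\end{equation}

We next bound $u(Y,B)$ from below. The edges between $b$ and the vertices $C'\in Y$ contribute $\delta\sum_{C\in\mathcal K_2}|C|\ge\delta|\Omega_2|$. The remaining edges contribute at least $|\Omega_1|$, for one of two reasons.
\begin{itemize}
\item Suppose $\tau>2h$. We obtain a cover by adding to $\mathcal K_1$ one set for each element outside $\Omega_1$. Hence $2h+1\le|\mathcal K_1|+q-|\Omega_1|$, that is, $|\Omega_1|\le U+|\mathcal K_1|$. The right side is the total capacity of $(a,b)$ and the edges $(C,b)$ with $C\in\mathcal K_1$.
\item Suppose $S=\emptyset$. For each $e\in\Omega_1$, consider the path $e$--$\{e\}$--$b$ through the singleton set of $e$. Its middle vertex lies in $Y$ or in $B$, so the path contains an edge from $Y$ to $B$. These paths are edge-disjoint.
\end{itemize}
Thus $u(Y,B)\ge|\Omega_1|+\delta|\Omega_2|$. Together with (\ref{eqn:in}), this contradicts (\ref{eqn:surplus}), and so $x=a$.

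By Lemma~\ref{lem:cut}(c), the pair $(\sigma(y),\sigma(x))$ is critical in $G\setminus\sigma(S)$. The same argument gives $\sigma(y)=a$, that is, $y=b$. This proves Claim~2.

\medskip
Claim~2 with $S=\emptyset$ and (\ref{eqn:baseline}) show that $\Lk(G)=\Phi$ in all cases. If $\tau\le h$, then Claim~1 and (\ref{eqn:size}) give case (i). If $\tau>2h$, then Claim~2 and (\ref{eqn:baseline}) give $\OPT=\Phi$, which is case (ii).
\end{proof}

\section{Proof of Theorem \ref{thm:unitdag}}
\label{app:unitdag}

We must show that the ratio $n^{2-\varepsilon}$ is NP-hard on acyclic graphs with unit capacities. We reduce from label cover. An instance consists of a bipartite graph with sides $V_1,V_2$ and $q$ edges, an alphabet $\Sigma$, and a relation $R_{vw}\subseteq\Sigma\times\Sigma$ for each edge $vw$, where $v\in V_1$ and $w\in V_2$. We call these edges \textit{constraints}. A labeling $\varphi:V_1\cup V_2\to\Sigma$ satisfies $vw$ if $(\varphi(v),\varphi(w))\in R_{vw}$. For every constant $\eta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all constraints from those in which every labeling satisfies at most $\eta q$ \citep{ALMSS,Raz}. We take $\eta=1/(14\cdot98^2)$. Let $d(v)$ be the degree of $v$, which we may assume is positive.

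\begin{proof}
\textit{Construction.} All edges have unit capacity. We start with the edges $(a,k)$ and $(k,b)$ and use two components.
\begin{itemize}
\item A \textit{link of width $r$} from $i$ to $j$ consists of $r$ directed paths of length two from $i$ to $j$, each through a new vertex.
\item A \textit{chain of length $r$} is a sequence of $r$ \textit{chain vertices}. Each has an edge to $b$, and each but the last has a link of width $7q$ to the next. Links into a chain end at its first vertex, and links out of a chain start at its last vertex.
\end{itemize}
The \textit{left half} contains a vertex $s$ and $7q$ \textit{relays}, each with an edge to $s$. It also contains the vertices of $V_1\cup V_2$, a chain $T_{v,\alpha}$ of length $d(v)$ for each $v\in V_1\cup V_2$ and $\alpha\in\Sigma$, and one more chain $T$ of length $q$. These are joined by the following links:
\begin{itemize}
\item for $v\in V_1$, links of width $7d(v)$ from $s$ to $v$ and from $v$ to each $T_{v,\alpha}$;
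\item for each constraint $vw$ and each $(\alpha,\beta)\in R_{vw}$, a link of width $7$ from $T_{v,\alpha}$ to $T_{w,\beta}$;
\item for $w\in V_2$, links of width $7d(w)$ from each $T_{w,\beta}$ to $w$ and from $w$ to $T$;
\item a link of width $7q$ from $T$ to $a$.
\end{itemize}
The \textit{right half} is a mirror copy of the left half, with every edge reversed and with $a$ and $b$ exchanged. In particular, each of its chain vertices has an edge from $a$.

Let $n_0$ be the number of vertices so far, and let $M=n_0^{\lceil4/\varepsilon\rceil}$. Add $M$ \textit{sources}, each with an edge to every left relay, and $M$ \textit{sinks}, each with an edge from every right relay. The resulting graph $G$ is acyclic: we can list the sources, the left half, $a$, $k$, $b$, the right half and the sinks in this order.

\medskip\noindent\textit{Claim 1. If a labeling $\varphi$ satisfies all constraints, then $\OPT\ge M^2$.}

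Remove the chain vertices of every $T_{v,\alpha}$ with $\alpha\ne\varphi(v)$, and their mirror images. Each half keeps $\sum_v d(v)+q=3q$ chain vertices. When $k$ is deleted, the cut formed by the sources, the left half and $a$ is crossed by $3q$ edges into $b$ and $3q$ edges out of $a$. Its capacity is $6q$.

Now keep $k$. Give each constraint $vw$ a chain vertex of its own on each of $T_{v,\varphi(v)}$, $T_{w,\varphi(w)}$ and $T$. Send six units from $s$ along the route
\[
s,\ v,\ T_{v,\varphi(v)},\ T_{w,\varphi(w)},\ w,\ T,\ a,
\]
letting one unit leave for $b$ at each of the three assigned vertices. For one constraint, send a seventh unit along the whole route. All links are wide enough. This delivers $3q+1$ units to $a$ and $3q$ units to $b$. The mirror flow takes $3q+1$ units from $b$ and $3q$ units from $a$, so one unit along $a$--$k$--$b$ balances both vertices. The flow has value $6q+1\le7q$, and the relays extend it to any source and any sink. All $M^2$ source-sink pairs therefore have vitality $1$.

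\medskip\noindent\textit{Claim 2. If every labeling satisfies at most $\eta q$ constraints, then $\OPT\le n_0^2$.}

Suppose that $(x,y)$ is critical in $H=G\setminus S$ with witness $A$, and that $x$ is a source. In $H$, the set $A$ has capacity $c(A)+1=z_{xy}(H)$. Take a maximum family of edge-disjoint $x$-$y$ paths in $H$. Every edge leaving $A$ lies on one of these paths, and each path leaves $A$ exactly once. There are at most $7q$ paths, since this is the out-degree of $x$ in $G$.

Each left chain vertex in $A$ has an edge to $b$, and this edge leaves $A$. So $A$ contains at most $7q$ left chain vertices. Let $L(v)$ be the set of labels $\alpha$ such that all chain vertices of $T_{v,\alpha}$ lie in $A$. Then
\begin{equation}\label{eqn:lists}
\sum_{v\in V_1\cup V_2}d(v)\,|L(v)|\le7q.
\end{equation}

The path that leaves $A$ by $(a,k)$ first traverses all of $T$, so all $q$ chain vertices of $T$ lie in $A$. Hence $q+1$ of the paths leave $A$ at $a$ or by an edge from $T$ to $b$. Before leaving $A$, each of them traverses $v$, $T_{v,\alpha}$, $T_{w,\beta}$ and $w$, for some constraint $vw$ and labels satisfying
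\begin{equation}\label{eqn:tuple}
\alpha\in L(v),\qquad\beta\in L(w),\qquad(\alpha,\beta)\in R_{vw}.
\end{equation}

Call $v\in V_1\cup V_2$ \textit{heavy} if $|L(v)|>98$. At most $7d(v)$ paths pass through $v$. By (\ref{eqn:lists}), at most $7\cdot7q/98=q/2$ paths pass through heavy vertices. Let $J$ be the number of tuples $(v,w,\alpha,\beta)$ that satisfy (\ref{eqn:tuple}) with neither $v$ nor $w$ heavy. Each tuple corresponds to a link of width $7$, so $7J>q/2$.

Label each vertex $v$ independently and uniformly from $L(v)$, or arbitrarily if $L(v)$ is empty. The expected number of satisfied constraints is at least $J/98^2>\eta q$. This is a contradiction, so $x$ is not a source.

The vertex $x$ is not a sink either, since sinks have no outgoing edges. By Lemma~\ref{lem:cut}(c) and the mirror symmetry of $G$, the vertex $y$ is neither a sink nor a source. At most $n_0^2$ pairs remain, and Claim~2 follows from Lemma~\ref{lem:cut}(a).

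\medskip
Finally, $n=2M+n_0\le3M$ and $n^\varepsilon\ge n_0^4>9n_0^2$. The ratio between the two cases is therefore at least $M^2/n_0^2\ge n^2/(9n_0^2)>n^{2-\varepsilon}$.
\end{proof}

\section{Proof of Theorem \ref{thm:unitund}}
\label{app:unitund}

We must show that the ratio $n^{1-\varepsilon}$ is NP-hard on undirected graphs with unit capacities. For every $\gamma>0$, it is NP-hard to approximate the clique number $\omega(F)$ of a graph $F$ within $|V(F)|^{1-\gamma}$ \citep{Hastad,Zuckerman}.

\begin{proof}
Obtain $G$ from $F$ by adding a path $a$--$k$--$b$ and joining both $a$ and $b$ to every vertex of $F$. Removing $a$ or $b$ makes the vitality zero. So let $S\subseteq V(F)$ and $D=V(F)\setminus S$. There are three kinds of pairs in $G\setminus S$.
\begin{itemize}
\item The pairs $(a,b)$ and $(b,a)$ have vitality $1$.
\item A pair of vertices of $D$ has vitality $0$. Otherwise it is critical in one of its two orders, with some witness $A$. Removing $a$ from $A$ changes $c(A)$ by $|D\cap A|-|D\setminus A|$. Adding $b$ to $A$ changes it by the opposite amount. By Lemma~\ref{lem:cut}(b), both changes are positive, which is impossible.
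\item Consider $(x,b)$ with $x\in D$. Take the edge $xb$ and the paths $x$--$v$--$b$ for all neighbors $v\in D$ of $x$. If some $w\in D\setminus\{x\}$ is not adjacent to $x$, add the path $x$--$a$--$w$--$b$. These paths avoid $k$ and use every edge at $x$, so the vitality is $0$. If there is no such $w$, add the path $x$--$a$--$k$--$b$. This gives $|D|+1$ edge-disjoint paths, while $b$ has degree $|D|$ once $k$ is deleted, so the vitality is $1$. The pairs $(b,x)$, $(x,a)$ and $(a,x)$ behave in the same way.
\end{itemize}
Thus $\Lk(G\setminus S)=2+4j$, where $j$ counts the vertices of $D$ that are adjacent to all other vertices of $D$. These vertices form a clique, and we may choose $D$ to be a maximum clique. Hence $\OPT=2+4\omega(F)$. Since $n=|V(F)|+3$, a ratio of $n^{1-\varepsilon}$ for VIMAX would approximate $\omega(F)$ within $O(|V(F)|^{1-\varepsilon})$, which is NP-hard.
\end{proof}

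\section{Proof of Theorem \ref{thm:budget}}
\label{app:budget}

We must show that the gap of Theorem~\ref{thm:main} is hard with a budget and unit capacities. Deciding whether a graph $F$ has a clique on $m$ vertices is NP-hard \citep{Karp}, and it is W[1]-hard with parameter $m$ \citep{DF}. We give a polynomial-time reduction that uses the same $m$ as the budget.

\begin{proof}
We may assume that $m\ge4$, and that $F$ has an edge and no isolated vertices. Let $q$ be the number of edges of $F$, and let $\Delta$ be its maximum degree. After replacing $F$ by polynomially many disjoint copies, we may assume that
\[
\theta:=q-\binom m2+1\ge2\Delta+3.
\]

\medskip\noindent\textit{The bypass.} The graph $\Gamma$ has vertices $a$ and $b$, a vertex for each vertex $v$ of $F$, a vertex for each edge $e$ of $F$, and a vertex $g_{v,e}$ whenever $v$ is an end of $e$. It is the union of the routes
\[
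a\to g_{v,e}\to v\to e\to b,
\]
with unit capacities, and with directions ignored in the undirected type. Each edge $e$ of $F$ has two routes, and routes of different edges are edge-disjoint. Every vertex of $\Gamma$ other than $a$ and $b$ has at most $\theta$ incident edges.

Let $S$ be a set of at most $m$ vertices that contains neither $a$ nor $b$. We record three facts.
\begin{itemize}
\item If $S=\emptyset$, then $z_{ab}(\Gamma\setminus S)=q\ge\theta$.
\item If $S$ is an $m$-clique of $F$, then $z_{ab}(\Gamma\setminus S)=\theta-1$. Indeed, the $\binom m2$ edges of the clique become vertices whose only neighbor is $b$, and every other edge of $F$ keeps a route.
\item If $F$ has no $m$-clique, then $z_{ab}(\Gamma\setminus S)\ge\theta$. To see this, suppose that $S$ contains $j$ vertices of $F$. An edge $e$ loses both routes only if $S$ contains both of its ends, the vertex $e$, or some $g_{v,e}$. If $j=m$, this happens for fewer than $\binom m2$ edges. If $j<m$, it happens for at most $\binom j2+m-j$ edges. By convexity in $j$, this number is at most $\max\{m,\binom{m-1}2+1\}<\binom m2$.
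\end{itemize}

\medskip\noindent\textit{The padding.} Let $n_0=|V(\Gamma)|+2\theta+2$ and $M=2(2\theta+1)\,n_0^{\lceil1/\varepsilon\rceil}$. We obtain $G$ from $\Gamma$ by adding $k$, the edges $(a,k)$ and $(k,b)$, and the following padding. All edges have unit capacity.
\begin{itemize}
\item Directed type: add $\theta$ left relays with edges to $a$, and $\theta$ right relays with edges from $b$. Add vertices $p_1,\dots,p_M$, each with edges to all left relays and from all right relays.
\item Acyclic type: do the same, but give $p_i$ only its outgoing edges if $i\le M/2$, and only its incoming edges if $i>M/2$.
\item Undirected type: add disjoint cliques $W_1,\dots,W_\ell$ of size $2\theta+1$, where $\ell=1+M/(2\theta+1)$. Join consecutive cliques by a matching of $\theta$ edges. Join $a$ to $\theta$ vertices of $W_1$, and $b$ to $\theta$ vertices of $W_\ell$.
\end{itemize}
In each case $M\le n\le M+n_0$, so (\ref{eqn:size}) holds. The padding is attached only at $a$ and $b$. There are $\theta$ edges from the padding to $a$, and $\theta$ edges from $b$ to the padding.

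\medskip\noindent\textit{Claim 1. If $F$ has an $m$-clique $S$, then $\Lk(G\setminus S)\ge\rho(M+1)\,\Phi$.}

The graph $\Gamma\setminus S$ carries $\theta-1$ units from $a$ to $b$, and the path through $k$ raises this to $\theta$. In the directed type, the maximum flow between distinct vertices $p_i$ and $p_j$ is therefore $\theta$ with $k$ and $\theta-1$ without it. The same holds in the acyclic type when $i\le M/2<j$. This gives $M(M-1)$ and $M^2/4$ pairs of vitality $1$, respectively.

In the undirected type, let $x\in W_i$ and $y\in W_j$ with $i<j$. Without $k$, the union of $W_1,\dots,W_i$ and a minimum $a$-$b$ cut of $\Gamma\setminus S$ is an $x$-$y$ cut of capacity $2\theta-1$. With $k$, every $x$-$y$ cut has capacity at least $2\theta$. This is clear if the cut splits one of the cliques. Otherwise it separates at least two consecutive pairs in the cyclic sequence $a,W_1,\dots,W_\ell,b$, and each such pair accounts for $\theta$ edges of its own. Hence at least $\ell(\ell-1)(2\theta+1)^2\ge M(M-1)$ ordered pairs have vitality $1$. This proves Claim~1.

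\medskip\noindent\textit{Claim 2. Let $|S|\le m$. If $F$ has no $m$-clique or $S=\emptyset$, then no pair other than $(a,b)$ is critical in $G\setminus S$.}

Let $(x,y)$ be critical with witness $A$. Then $a,b\notin S$ and $z_{ab}(\Gamma\setminus S)\ge\theta$, so at least $\theta$ edges of $\Gamma\setminus S$ go from $A$ to $B$. Suppose that $x\neq a$. If $x$ lies in $\Gamma$, then $c(\{x\})\le\theta\le c(A)$, contrary to (\ref{eqn:degree}). If $x$ lies in the padding, let $Y=A\cap V(\Gamma)$. Since $b\notin Y$, we have $u(A\setminus Y,Y)\le\theta\le u(Y,B)$, contrary to (\ref{eqn:surplus}). Hence $x=a$.

This argument used only the bound on $z_{ab}(\Gamma\setminus S)$, the degrees in $\Gamma$, and the way the padding is attached. These properties are preserved when we reverse all edges and exchange the roles of $a$ and $b$. Lemma~\ref{lem:cut}(c) therefore gives $y=b$, which proves Claim~2.

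\medskip
Claim~2 with $S=\emptyset$ and (\ref{eqn:baseline}) give $\Lk(G)=\Phi$. If $F$ has an $m$-clique, then Claim~1 and (\ref{eqn:size}) give case (i). Otherwise Claim~2 and (\ref{eqn:baseline}) give case (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\textit{Journal of the ACM}, 45(3):501--555, 1998.

\bibitem{Ausiello}
G.~Ausiello, P.~G. Franciosa, I.~Lari, and A.~Ribichini.
Max flow vitality in general and $st$-planar graphs.
\textit{Networks}, 74:70--78, 2019.

\bibitem{Balzotti}
L.~Balzotti and P.~G. Franciosa.
How vulnerable is an undirected planar graph with respect to max flow.
arXiv:2201.13099, 2022.

\bibitem{BGLR}
M.~Bellare, S.~Goldwasser, C.~Lund, and A.~Russell.
Efficient probabilistically checkable proofs and applications to approximation.
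In \textit{Proceedings of the 25th ACM Symposium on Theory of Computing}, pages 294--304, 1993.

\bibitem{CCKK}
D.~Chakrabarty, C.~Chekuri, S.~Khanna, and N.~Korula.
Approximability of capacitated network design.
arXiv:1009.5734, 2010.

\bibitem{CZ}
S.~R. Chestnut and R.~Zenklusen.
Hardness and approximation for network flow interdiction.
arXiv:1511.02486, 2015.

\bibitem{Cullenbine}
C.~A. Cullenbine, R.~K. Wood, and A.~M. Newman.
Theoretical and computational advances for network diversion.
\textit{Networks}, 62(3):225--242, 2013.

\bibitem{Curet}
N.~D. Curet.
The network diversion problem.
\textit{Military Operations Research}, 6(2):35--44, 2001.

\bibitem{DF}
R.~G. Downey and M.~R. Fellows.
Fixed-parameter tractability and completeness II: On completeness for W[1].
\textit{Theoretical Computer Science}, 141:109--131, 1995.

\bibitem{EKS}
G.~Even, G.~Kortsarz, and W.~Slany.
On network design problems: fixed cost flows and the covering Steiner problem.
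\textit{ACM Transactions on Algorithms}, 1(1):74--101, 2005.

\bibitem{FBW}
L.~C. Freeman, S.~P. Borgatti, and D.~R. White.
Centrality in valued graphs: A measure of betweenness based on network flow.
\textit{Social Networks}, 13(2):141--154, 1991.

\bibitem{Hastad}
J.~H{\aa}stad.
Clique is hard to approximate within $n^{1-\varepsilon}$.
\textit{Acta Mathematica}, 182:105--142, 1999.

\bibitem{Karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \textit{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{Kos}
D.~Kosch\"utzki, K.~A. Lehmann, L.~Peeters, S.~Richter, D.~Tenfelde-Podehl, and O.~Zlotowski.
Centrality indices.
In \textit{Network Analysis}, pages 16--61. Springer, 2005.

\bibitem{LY}
C.~Lund and M.~Yannakakis.
On the hardness of approximating minimization problems.
\textit{Journal of the ACM}, 41(5):960--981, 1994.

\bibitem{Martonosi}
S.~E. Martonosi, D.~S. Altner, M.~Ernst, E.~Ferme, K.~Langsjoen, D.~Lindsay, S.~Plott, and A.~S. Ronan.
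A new framework for network disruption.
arXiv:1109.2954, 2011.

\bibitem{Ovadia}
Y.~Ovadia.
Computational feasibility of increasing the visibility of vertices in covert networks.
Senior thesis, Harvey Mudd College, 2010.

\bibitem{PM}
A.~Paul and S.~E. Martonosi.
The all-pairs vitality-maximization (VIMAX) problem.
arXiv:2302.01227, 2023.

\bibitem{Raz}
R.~Raz.
A parallel repetition theorem.
\textit{SIAM Journal on Computing}, 27(3):763--803, 1998.

\bibitem{Wood}
R.~K. Wood.
Deterministic network interdiction.
\textit{Mathematical and Computer Modelling}, 17(2):1--18, 1993.

\bibitem{Zuckerman}
D.~Zuckerman.
Linear degree extractors and the inapproximability of max clique and chromatic number.
\textit{Theory of Computing}, 3:103--128, 2007.

\end{thebibliography}

\end{document}
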